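\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\newcommand{\pmin}{\phi_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Simple Exploration Without Mixing: A Short Proof of the\\
Covering Length Bound for Random Walks in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent that acts at random must still try every action in every state. Liu and Brunskill bounded the time this takes in terms of the stationary distribution $\phi$ of the random walk and the spectral gap $\lambda$ of its directed Laplacian, by analyzing the convergence of an auxiliary lazy walk. We give a short, self-contained proof of their theorem that uses no convergence estimate. We write the Bellman equation for the expected time to try one state-action pair, take two inner products, and finish with Markov's inequality and a union bound. The proof recovers the theorem with its constants. With $S$ states and $A$ actions, it yields the smaller bound $4\ln(4SA)(A+2/\lambda)/\min_s\phi(s)$.
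\end{abstract}

\section{Introduction}
Choosing actions uniformly at random is the simplest way to explore a Markov decision process (MDP). It works well in some domains and takes exponential time in others, so it is natural to ask which features of a domain decide the outcome. \citet{liu2018} gave an answer through the \emph{covering length}, the time needed to try all state-action pairs. Their main theorem bounds it by the stationary distribution of the random walk and one eigenvalue of a graph Laplacian, with no assumption of reversibility or aperiodicity. When the reciprocals of these quantities are polynomial, random exploration followed by greedy exploitation is Probably Approximately Correct (PAC).

Their proof has five stages. It imports a convergence theorem for lazy walks on directed graphs \citep{chung2006}. It transfers the resulting estimate to the original walk by a decomposition of paths. It then uses an imported tail bound for Bernoulli trials to obtain many visits to one state, and a coupon collector estimate to try every action there. Finally it treats the states one after another. A coupling would shorten the second stage, but the other four would remain.

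Our contribution is a proof in which one short calculation replaces the first four stages. The expected time to try a given pair, as a function of the starting state, satisfies a linear equation. The inner product of this equation with the constant function gives an average of the expected times. Its inner product with the centered solution shows that the expected times are close to one another. Together these bound all of them. The only tools are elementary properties of finite Markov chains and the diagonalization of a symmetric matrix. The resulting bound is also sharper than the original.

\section{Related Works}
The covering length comes from the analysis of $Q$ learning by \citet{evendar2003}. After \citet{liu2018}, episodic versions were compared with other measures of exploration difficulty by \citet{dann2022} and \citet{laidlaw2023}. \citet{li2020} bound the cover time of an ergodic state-action chain by its mixing time divided by its least stationary probability, up to a logarithm. That route uses a concentration inequality, and it would need a further convergence theorem to bring in the Laplacian.

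The work closest to our argument concerns hitting times of \emph{states}. In a reversible chain with spectral gap $\lambda$ and least stationary probability $\pmin$, the bound $2/(\lambda\pmin)$ on commute times is classical \citep[Chapters 3 and 4]{aldous2002}. The variational principles of \citet{doyle2011} and \citet{gaudilliere2014} show that averaging a chain with its time reversal cannot decrease commute times. The same bound therefore holds without reversibility, and we claim no novelty for it. We need neither the reversible bound nor the comparison, but we do use an idea found in \citet[Section 3]{doyle2011}: the quadratic form of $I-P$ depends only on the symmetrized chain, and it can be evaluated exactly on hitting time functions.

Two other ingredients are standard. Averaging the first-step equation to obtain a mean return time is a textbook proof of Kac's formula \citep{kemeny1960}. The same equation is the starting point of the singular value expansion of hitting times by \citet{vanbelle2026}. Passing from hitting times to cover times by Markov's inequality and a union bound is the routine argument in \citet[Section 2.6]{aldous2002}. What we add is to apply these ideas to a target \emph{pair} while keeping the equation on the \emph{state} space. The actions then need no separate treatment, and the spectral estimate takes one line.

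\section{Preliminaries}
Consider a finite MDP with $S\ge2$ states, $A$ actions and transition probabilities $T(s'|s,a)$. Rewards play no role. The random walk policy draws each action uniformly and independently, so the states form a Markov chain with matrix
\[
P(s,s')=\frac1A\sum_a T(s'|s,a).
\]
We call the MDP irreducible if $P$ is irreducible. Then $P$ has a unique stationary distribution $\phi$, and $\pmin=\min_s\phi(s)$ is positive. With $\Phi=\operatorname{diag}(\phi)$, the directed Laplacian of \citet{chung2005} is the symmetric matrix
\[
\mathcal L=I-\frac{\Phi^{1/2}P\Phi^{-1/2}+\Phi^{-1/2}P^{\top}\Phi^{1/2}}{2}.
\]
We write $\lambda$ for its smallest non-zero eigenvalue. The assumption $S\ge2$ ensures that $\lambda$ exists, and $0<\lambda\le2$ (Appendix~\ref{app:prelim}).

\begin{definition}
The covering length $L$ is the least $t$ such that, for every initial pair $(s_1,a_1)$, the trajectory $(s_1,a_1),\dots,(s_t,a_t)$ contains all $SA$ pairs with probability at least $1/2$.
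\end{definition}

\section{Covering Length Bound}\label{sec:bound}
We now state the result. Its proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
In every irreducible MDP, the random walk policy has covering length
\begin{align}
L&\le \frac{4\ln(4SA)}{\pmin}\left(A+\frac2\lambda\right)\label{eq:new}\\
 &\le 8A\ln(4SA)\left(\frac{2\ln(2/\pmin)}{\ln\frac{2}{2-\lambda}}+1\right)\sum_s\frac1{\phi(s)}.\label{eq:old}
\end{align}
If $\lambda=2$, the quotient of logarithms is read as its limit, $0$.
\end{theorem}

Bound \eqref{eq:old} is Theorem 3 of \citet{liu2018}. Bound \eqref{eq:new} replaces the sum over states by its largest term, removes the factor $\ln(2/\pmin)$, and adds $A$ to $2/\lambda$ instead of multiplying them. Their PAC guarantee uses the walk only through an upper bound on $L$, so \eqref{eq:new} can be substituted there. Each of its two terms has a direct meaning.

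\medskip\noindent\textbf{Stationary distribution}: After trying an action in state $v$, the walk needs exactly $A/\phi(v)$ steps on average to try it there again. This gives the term $A/\pmin$.

\medskip\noindent\textbf{Eigenvalue $\lambda$}: Changing the starting state changes the expected time to try a given pair by at most $2/(\lambda\pmin)$. This is the only use of the Laplacian in the proof.

\section{Theoretical Bounds and Links to Example Domains}
We compare the two bounds on three domains, the first two of which are discussed by \citet{liu2018}. The proof of Theorem~\ref{thm:main} does not depend on this section.

\medskip\noindent\textbf{Grid World}: Take an $n\times n$ grid with four deterministic moves, where a move into the boundary leaves the agent in place. Then $S=n^2$, $\phi$ is uniform, and $\lambda=(1-\cos(\pi/n))/2=\Theta(1/S)$. Bound \eqref{eq:old} gives $O(S^3\ln^2S)$, while \eqref{eq:new} gives $O(S^2\ln S)$.

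\medskip\noindent\textbf{Chain MDP}: The states are $0,\dots,n$. One action moves from $i$ to $\min\{i+1,n\}$, and the other returns to $0$. Here $\pmin=2^{-n}$. Every state moves to $0$ with probability $1/2$, so keeping only the terms with $w=0$ in \eqref{eq:form} below shows that $\lambda\ge1/4$. Bound \eqref{eq:old} gives $O(n2^n\ln n)$, while \eqref{eq:new} gives $O(2^n\ln n)$.

\medskip\noindent\textbf{Random Restart}: Under every action, the agent jumps to a uniformly random state with probability $p\in(0,1]$ and otherwise stays in place. Then $\phi$ is uniform, $\lambda=p$, and \eqref{eq:new} reads $L\le4\ln(4SA)(SA+2S/p)$. Each step tries one pair, so $L\ge SA$. A given state other than the initial one is reached within $t$ steps with probability at most $tp/S$, so $L\ge S/(2p)$. Hence \eqref{eq:new} is within a factor $20\ln(4SA)$ of the truth for all $S$, $A$ and $p$. For $p=1$ this is the coupon collector problem on $SA$ pairs, and \eqref{eq:new} is tight up to a constant.

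\section{Conclusion}
The covering length bound of Liu and Brunskill follows from the Bellman equation for a single waiting time. The stationary distribution fixes an average of its solution, and the Laplacian eigenvalue limits how much the solution varies. The distribution of the walk at a fixed time never has to be estimated, which both shortens the proof and improves the bound.

\appendix
\section{Preliminaries}\label{app:prelim}
We first put the definition of $\lambda$ in its usual variational form. For real functions on the states, let $\ip fg=\sum_s\phi(s)f(s)g(s)$. Write $\one$ for the constant function $1$ and $\one_v$ for the indicator of state $v$. If $x=\Phi^{1/2}f$, then
\begin{equation}\label{eq:form}
x^\top\mathcal Lx=\ip f{(I-P)f}=\frac12\sum_{u,w}\phi(u)P(u,w)\bigl(f(u)-f(w)\bigr)^2 .
\end{equation}
The first equality holds because a matrix and its transpose have the same quadratic form. The second follows by expanding the square and using $\phi P=\phi$. Since $(y-z)^2\le2y^2+2z^2$, the right side lies between $0$ and $2\ip ff=2x^\top x$. By irreducibility it vanishes exactly when $f$ is constant. So the eigenvalues of $\mathcal L$ lie in $[0,2]$, and its kernel is spanned by $\Phi^{1/2}\one$. Diagonalizing $\mathcal L$ gives
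\begin{equation}\label{eq:gap}
\lambda\ip ff\le\ip f{(I-P)f}\qquad\text{whenever }\ip f\one=0 .
\end{equation}

\section{Proofs in Section~\ref{sec:bound}}\label{app:proofs}
Let $\Pr_s$ and $\mathbb E_s$ refer to the walk with $s_1=s$ in which all actions, including the first, are uniformly random. Put
\[
H=\frac{A+2/\lambda}{\pmin}.
\]
We bound the expected time to try one pair, and then deduce the theorem.

\begin{lemma}\label{lem:hit}
Fix a pair $(v,b)$ and let $\tau=\min\{t\ge1:(s_t,a_t)=(v,b)\}$. Then $\mathbb E_s\tau\le H$ for every state $s$.
\end{lemma}

\begin{proof}
Let $h(s)=\mathbb E_s\tau$. It is finite because the chain is finite and irreducible, and each visit to $v$ tries $b$ with probability $1/A$. Let $r=\sum_{s'}T(s'|v,b)h(s')$, which is an average of values of $h$. Conditioning on the first step gives
\[
h(s)=1+\frac1A\sum_{a:\,(s,a)\ne(v,b)}\ \sum_{s'}T(s'|s,a)h(s'),
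\]
that is,
\begin{equation}\label{eq:bellman}
(I-P)h=\one-\frac rA\one_v .
\end{equation}
Take the inner product of \eqref{eq:bellman} with $\one$. The left side vanishes because $\phi P=\phi$, so $r=A/\phi(v)$.

Now let $f=h-\ip h\one\one$ and $m=\max_s|f(s)|$. Then $\ip f\one=0$, and \eqref{eq:bellman} becomes $(I-P)f=\one-\one_v/\phi(v)$. Taking the inner product with $f$ and using \eqref{eq:gap},
\[
\lambda\pmin m^2\le\lambda\ip ff\le\ip f{(I-P)f}=-f(v)\le m .
\]
Hence $m\le1/(\lambda\pmin)$. Any two values of $h$ differ by at most $2m$, and $r$ is an average of such values. Therefore
\[
h(s)\le r+2m\le\frac A{\phi(v)}+\frac2{\lambda\pmin}\le H.\qedhere
\]
\end{proof}

\begin{restated}[Restated]
Let $k_0=2\ln(2/\pmin)/\ln\frac2{2-\lambda}+1$, with $k_0=1$ if $\lambda=2$. In every irreducible MDP, the random walk policy satisfies
\[
L\le4H\ln(4SA)\le8A\ln(4SA)\,k_0\sum_s\frac1{\phi(s)} .
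\]
\end{restated}

\begin{proof}
Let $n=\lfloor2H\rfloor$ and $k=\lfloor\log_2(4SA)\rfloor$. For every target pair and every state $s$, Lemma~\ref{lem:hit} and Markov's inequality give $\Pr_s(\tau>n)\le H/(n+1)\le1/2$. Applying the Markov property to $k$ consecutive blocks of $n$ steps gives
\[
{\Pr}_s(\tau>kn)\le2^{-k}\le\frac1{2SA}.
\]
By a union bound, $kn$ steps from any state contain all $SA$ pairs with probability at least $1/2$. Allowing one more step for the prescribed initial pair,
\[
L\le1+kn\le1+\frac2{\ln2}H\ln(4SA)\le4H\ln(4SA),
\]
since $2/\ln2<3$ and $H\ln(4SA)\ge1$.

For the second inequality, note that $k_0\ge2/\lambda\ge1$. This is immediate if $\lambda=2$. Otherwise, $2\ln(2/\pmin)\ge1$ and $\ln\frac2{2-\lambda}\le\frac\lambda{2-\lambda}$ give $k_0\ge\frac{2-\lambda}\lambda+1=\frac2\lambda$. Thus $A+2/\lambda\le2Ak_0$, and
\[
4H\le\frac{8Ak_0}{\pmin}\le8Ak_0\sum_s\frac1{\phi(s)} .\qedhere
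\]
\end{proof}

\end{document}
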